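# Reachability of Communicating Processes with Overtaking Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability for finite-state processes connected by reliable unbounded channels in which some messages may overtake others. A message has a class and a payload from an arbitrary finite set. A channel has a *discipline*, a directed graph saying which classes may overtake which. FIFO channels, bags, flush channels and optional priorities are special cases. Runs start and end with empty channels. Our main result characterizes the decidable topologies, for all graphs of processes and all assignments of disciplines. For one channel, it extends the transitive-forest criterion of Aalbersberg and Hoogeboom to semi-commutations with payloads. For every decidable topology, the problem is either Ackermann-complete or in NP. We also characterize the decidable topologies when processes share a global time, discrete or dense, and channels have no emptiness tests. All decidable cases reduce to counter automata with nested zero tests.

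## 1 Introduction

*Communicating automata* are finite-state processes that exchange messages over unbounded channels [3]. The decidability of their reachability problem depends on who sends to whom, and on the order in which messages are delivered. The two extreme delivery orders are well understood. With FIFO channels, the decidable topologies are the polyforests [18,15]. With *bag* channels, which deliver in any order, all topologies are decidable. Topologies mixing the two kinds are classified in [7].

Many delivery orders lie between these extremes. Expedited data may overtake normal data, and barriers may separate batches of unordered messages. *Flush channels* [2] let the sender choose, for each message, whether it may overtake and whether it may be overtaken.

Time gives a less obvious example. Clemente, Herbreteau, Stainer and Sutre [6] studied FIFO systems whose processes synchronize on a global tick. They showed that a channel then behaves like a Petri net counter, and that a second kind of tick makes a single channel undecidable. Seen from the two ends of a channel, a tick is a message that overtakes everything in transit. So one small departure from FIFO order yields Petri nets, and a slightly larger one yields Turing machines.

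We determine which departures preserve decidability. We consider every delivery order given by a binary relation on finitely many message classes, called a *discipline*. Overtaking is permitted but never forced. The topology and its disciplines are fixed, while the processes and the finite set of payloads form the input. As in [6], channels are reliable and runs end with empty channels.

*One channel.* A single channel between two processes is decidable if, and only if, its discipline is *nested* (Theorem 1). This condition requires certain in- and out-neighbourhoods to be comparable under inclusion. For instance, two unordered priority levels are decidable and three are not. Flush channels are undecidable, but become decidable without forward flushes or without backward flushes.

Decidability rests on a *Sweeping Lemma*. It shows that every reordering allowed by a nested discipline can be checked from left to right, by counters whose zero tests follow a stack order. For undecidability, the difficulty is that a constraint holding in only one direction gives inequalities between message counts, where a simulation needs equalities. We show that any such constraint also lets the channel run a Petri net, which supplies the opposite inequality.

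*Arbitrary topologies.* Our main result characterizes the decidable topologies by four conditions that can be checked in polynomial time (Theorem 2). Cycles, parallel channels and self-loops are allowed, and every channel has its own discipline. A decidable topology is Ackermann-complete if it has a directed cycle or a non-symmetric discipline. Otherwise it is in NP (Corollary 1).

*Global time.* We also characterize the decidable topologies for tick automata and for dense-time timed automata, without emptiness tests (Theorem 3). For FIFO channels, time does not move the decidability frontier [6]. With overtaking it does, already for one channel.

*Related work.* To our knowledge, earlier classifications of reliable topologies treat only FIFO and bag delivery. Theorem 2 contains the classifications of [18,15,7], and Theorem 3 extends the test-free polyforest criterion of [6]. We borrow the contraction of a channel with no alternative route from [4], and the separate treatment of acyclic bag channels from [7]. Message losses [4] and clocks on messages [5] are orthogonal extensions. The priority channels of [11,13] differ from ours: in the former priorities are mandatory, and in the latter they erase messages.

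The reorderings of one channel form a *semi-commutation* [8]. For symmetric commutations, Aalbersberg and Hoogeboom [1] proved that disjointness of rational trace languages is decidable exactly for transitive forests. Lohrey and Steinberg [17] obtained the same criterion for rational subsets of graph groups, and Haase and Zetzsche [14] related it to nested zero tests on integer counters. Transitive forests are decomposed by repeatedly removing a letter that commutes with its whole component. The Sweeping Lemma is a directed counterpart of this idea. Our lower bounds use the multiplication triples of [9].

*Outline.* Sec. 2 defines the model. Sec. 3 treats one channel, Sec. 4 arbitrary topologies, and Sec. 5 timed systems. Sec. 6 lists open questions. Proofs not given in the main text are in the appendix.

## 2 Communicating Processes with Overtaking

A *discipline* is a directed graph $D=\langle K,\rhd\rangle$, possibly with loops, on a finite nonempty set of *classes*. We read $b\rhd z$ as "a message of class $b$ may be overtaken by a later message of class $z$". Let
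$$\mathrm{Out}(b)=\{z\mid b\rhd z\},\qquad \mathrm{In}(z)=\{b\mid b\rhd z\}.$$
A discipline is a *bag* if $\rhd=K\times K$, and it is *ordered* otherwise. Its *converse* is obtained by reversing $\rhd$.

A *topology* $\mathcal T$ is a finite directed multigraph of *processes* and *channels*, possibly with self-loops, in which every channel $c$ has a discipline $\langle K_c,\rhd_c\rangle$. A channel inherits the attributes of its discipline. It is *cyclic* if it lies on a directed cycle. We write SCC for strongly connected component.

**Definition 1.** *A* system *over $\mathcal T$ consists of a finite set $M$ of* payloads *and a finite automaton for each process. The* messages *of a channel $c$ are the pairs in $K_c\times M$. The actions of a process are internal actions, sends $c!m$ on its outgoing channels, and receives $c?m$ on its incoming channels.*

Processes move asynchronously, and each channel holds a word of messages. The action $c!m$ appends $m$. The action $c?m$ turns a word $w\,m\,w'$ into $w\,w'$, provided that every message of $w$ may be overtaken by $m$. A *run* leads from initial states and empty channels to final states and empty channels. The problem $\mathrm{Reach}(\mathcal T)$ asks whether a given system over $\mathcal T$ has a run.

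Fix a discipline, and consider a letter-preserving bijection between the positions of two words $u$ and $v$ of messages. We call its pairs *lines*. A line $e$ has a send position $s(e)$ in $u$ and a receive position $r(e)$ in $v$. We apply $\rhd$, Out and In to messages and lines through their classes.

A line $f$ *overtakes* $e$ if $s(e)<s(f)$ and $r(f)<r(e)$. The bijection is a *diagram* if $e\rhd f$ whenever $f$ overtakes $e$. We write $u\Rightarrow v$ if there is a diagram from $u$ to $v$. Equivalently, $u$ rewrites to $v$ by swaps $mm'\to m'm$ with $m\rhd m'$. Note that $u\Rightarrow v$ holds exactly when $v\Rightarrow u$ holds for the converse discipline.

A sequence of actions on a channel is *legal* if it can lead from the empty word to the empty word.

**Lemma 1.**
1. *A sequence is legal iff there is a diagram from its sent word to its received word in which every line is sent before it is received.*
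2. *A system has a run iff one can choose, for each SCC, an interleaving of accepting paths of its processes that is legal on the channels inside the SCC, so that the sent word $u$ and the received word $v$ of every non-cyclic channel satisfy $u\Rightarrow v$.*

*Proof.* The messages in front of a line when it is received are exactly those that it overtakes. This gives 1. For 2, execute the SCCs one after the other in topological order, and apply 1. ∎

Two sets are *comparable* if one contains the other.

**Definition 2.** *A discipline is* nested *if it satisfies the following conditions.*

- **(N1)** *If $b\rhd z$, then $\mathrm{Out}(b)$ and $\mathrm{In}(z)$ are comparable.*
- **(N2)** *If $b\rhd z$ and $b'\rhd z$, then $\mathrm{Out}(b)$ and $\mathrm{Out}(b')$ are comparable or are both contained in $\mathrm{In}(z)$.*
- **(N3)** *If $b\rhd z$ and $b\rhd z'$, then $\mathrm{In}(z)$ and $\mathrm{In}(z')$ are comparable or are both contained in $\mathrm{Out}(b)$.*

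*It is* tame *if $b\rhd z$ implies $\mathrm{In}(z)\subseteq\mathrm{Out}(b)$. It is* plain *if $b\rhd z$ implies $\mathrm{Out}(b)=K$ or $\mathrm{In}(z)=K$.*

Nested disciplines will be the decidable ones. Tameness is needed on cycles, and plain disciplines need no zero tests. In the examples below, the flush classes are ordinary ($o$), forward ($f$), backward ($k$) and two-way ($t$).

| Discipline | Relation $\rhd$ | nested | tame | plain |
|---|---|---|---|---|
| FIFO | empty, on one class | yes | yes | yes |
| Bag | full | yes | yes | yes |
| FIFO with unordered expedited data | $m\rhd e,\ e\rhd e$ | yes | no | yes |
| Two FIFO priority levels | $1\rhd2$ | no | no | no |
| Two unordered priority levels | $i\rhd j$ iff $i\le j$ | yes | no | yes |
| Three unordered priority levels | $i\rhd j$ iff $i\le j$ | no | no | no |
| Flush channel | $\{o,f\}\times\{o,k\}$ | no | no | no |
| Flush channel without $f$ | $o\rhd o,\ o\rhd k$ | yes | yes | no |
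| Flush channel without $k$ | $o\rhd o,\ f\rhd o$ | yes | no | no |

## 3 Decidability of a single channel

In this section the topology is $p\to q$, with $p\ne q$ and discipline $D$. By Lemma 1, reachability asks whether $u\Rightarrow v$ for some words $u$ and $v$ in two given regular languages.

*Counter automata.* A counter automaton has counters over $\mathbb N$ that it can increment and decrement. Its runs start and end with all counters at zero. It has *nested zero tests* if there is a chain $Z_1\supseteq Z_2\supseteq\cdots$ of sets of counters such that every test checks that all counters of some $Z_\ell$ are zero. We use three known results.

- With nested zero tests, reachability is decidable [19], in Ackermannian time [12, Corollary VI.5].
- Without zero tests, it is already Ackermann-hard [10,16].
- With counters over $\mathbb Z$ and a chain of fixed length, it is in NP [14].

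*From a channel to a counter automaton.* We read $u$ and $v$ with two heads. A line is *pending* if only its send has been read, and *promised* if only its receive has been read. We record only the numbers of such lines. To make up for the forgotten order, we restrict the letters that may be read while they are outstanding.

Formally, each class $b$ has a positive *role* $b^+$ with *scope* $\mathrm{Out}(b)$, and a negative role $b^-$ with scope $\mathrm{In}(b)$. A role is *permanent* if its scope is $K$.

The *sweeper* of $D$ is a counter automaton that reads sends $!m$ and receives $?m$. Its finite control holds a stack of distinct non-permanent roles, which is empty at the beginning and at the end. The permanent roles and the roles on the stack are *open*. An open role has one counter for each message of its class. For a role on the stack, these counters are indexed by its height.

A message $m$ of class $b$ may be read only if $b$ is in the scope of every open role. The moves are:

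- read $!m$, and increment the counter of $(b^+,m)$ or decrement that of $(b^-,m)$, the role used being open;
- read $?m$, and decrement the counter of $(b^+,m)$ or increment that of $(b^-,m)$, the role used being open;
- read $!m$ and then $?m$ without touching the counters (a *rendezvous*);
- push a role that is not open;
- pop the top role, at height $\ell$, after testing that all counters of heights at least $\ell$ are zero.

These zero tests are nested. The *positive sweeper* is defined in the same way, using positive roles only.

**Lemma 2 (Sweeping Lemma).**
1. *If either sweeper accepts an interleaving of the sends of $u$ and the receives of $v$, then $u\Rightarrow v$. For the positive sweeper, the interleaving is legal.*
2. *If $D$ is nested and $u\Rightarrow v$, then the sweeper accepts some such interleaving.*
3. *If $D$ is nested and tame, then for every diagram from $u$ to $v$ the positive sweeper accepts a* lazy *interleaving: whenever a send is about to be read, the line of the next receive has not been sent yet.*

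*If $D$ is also plain, then the runs in 2 and 3 can be chosen without using the stack.*

The proof (Appendix A.1) advances the heads greedily. When both are blocked, it follows a zigzag of overtaking lines up to the first point where the open roles suffice again. Conditions (N1)–(N3) imply that one role of the zigzag has every letter of this stretch in its scope. That role is pushed, and the stretch is handled recursively.

*From counter automata to a channel.* From now on, messages with different names have different payloads, even when their classes coincide. A message named $b$ or $b_t$ has class $b$.

**Lemma 3.** *Let $m\ne m'$ be messages with $m\not\rhd m'$, and let $u\Rightarrow v$.*
1. *There are at least as many $m$ before the $k$-th $m'$ in $v$ as in $u$.*
2. *There are at most as many $m'$ before the $k$-th $m$ in $v$ as in $u$.*
3. *If the projections of $u$ and $v$ on $\{m,m'\}$ both lie in $\{mm'm'm,\ m'mmm'\}^*$, then they are equal.*

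By item 3, every ordered channel can emulate a FIFO channel. We write $\langle\sigma\rangle$ for the *code word* of a letter $\sigma$, in an injective encoding of a finite alphabet by a fixed positive number of these two blocks.

All our lower bounds pass through one abstraction. A *controller* over a finite set $\Theta$ of *tokens* is a finite automaton over the letters $\mathsf{put}(t)$ and $\mathsf{get}(t)$, for $t\in\Theta$, and $\#$. An accepted word consists of $n\ge1$ *rounds*, each ending with $\#$. Let $w_k$ be the word of tokens put in round $k$, and $w'_k$ the word of tokens got in round $k$. Given $w_0\in\Theta^*$, the accepted word is:

- *perfect from $w_0$* if $w'_{k+1}=w_k$ for $0\le k<n$, and $w_n=\varepsilon$;
- *prompt from $w_0$* if, for every token $t$, we have $|w_0\cdots w_n|_t=|w'_1\cdots w'_n|_t$ and
$$|w_0\cdots w_k|_t\le|w'_1\cdots w'_{k+1}|_t\qquad(0\le k<n);\tag{1}$$
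- *exact from $w_0$* if it is prompt with equality in (1).

In a prompt word no token is collected late, but tokens may be borrowed from the future.

A *generator* $\mathcal G$ is a counter automaton without zero tests that has an *output counter* for each token. Its runs may end with arbitrary values in the output counters. Let $W(\mathcal G)$ be the set of words over $\Theta$ whose letter counts are the output values of some run.

**Lemma 4.** *From a two-counter machine $\mathcal M$ one can compute the following.*
1. *A controller that accepts a word perfect from $\varepsilon$ if $\mathcal M$ halts, and no word exact from $\varepsilon$ otherwise.*
2. *A generator $\mathcal G$ and a controller that accepts a word perfect from some $w_0\in W(\mathcal G)$ if $\mathcal M$ halts, and no word prompt from any $w_0\in W(\mathcal G)$ otherwise.*

So it suffices to enforce exactness, or to enforce promptness and run a generator. The next lemma runs a generator on a one-directional constraint. For $w=t_1\cdots t_j$, let $z(w)=z_{t_1}\cdots z_{t_j}$.

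**Lemma 5.** *Let $g,h,z$ be classes such that $g\rhd g$, $g\rhd z$, and exactly one of $g\rhd h$ and $h\rhd g$ holds. From a generator $\mathcal G$ one can compute regular languages $U_0$ and $V_0$ over fresh messages, except that $V_0$ also uses the messages $z_t$, with the following properties.*
1. *For every $w\in W(\mathcal G)$ there are $u_0\in U_0$ and $v_0\in V_0$ with $u_0\,z(w)\Rightarrow v_0$.*
2. *Suppose that $u_0u'\Rightarrow v_0v'$, where $u_0\in U_0$, $v_0\in V_0$, and $u',v'$ contain no fresh message. Then the messages $z_t$ in $v_0$ spell $z(w)$ for some $w\in W(\mathcal G)$.*

A *frame* is a tuple of classes $(b,z,a,d)$, not necessarily distinct, with
$$b\rhd z,\qquad a\not\rhd z,\qquad b\not\rhd d .$$
A discipline has a frame exactly when it is not plain. We always *normalize* a frame, replacing $d$ by $b$ if $b\not\rhd b$, and $a$ by $z$ if $z\not\rhd z$. A frame is *rigid* if $d\not\rhd b$ and $z\not\rhd a$.

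If a normalized frame is not rigid, then Lemma 5 applies. Indeed, $d\rhd b$ forces $b\rhd b$, so we may take $(g,h)=(b,d)$. Likewise $z\rhd a$ forces $z\rhd z$, so we may take $(g,h)=(z,a)$.

Suppose that (N1) fails. This means that some frame satisfies $b\rhd a$ and $d\rhd z$, and normalization preserves these two properties. Let $L_{b,z}=\{b_tz_t\mid t\in\Theta\}^*$. The sender emits a word of $U_0$ and then runs the controller, using the translation
$$\mathsf{put}(t)\mapsto b_t,\qquad\mathsf{get}(t)\mapsto z_t,\qquad\#\mapsto a\,d.\tag{2}$$
The receiver accepts $V_0\,(a\,L_{b,z}\,d)^*$. Thus the receiver pairs each $b_t$ of one round with a $z_t$ of the next.

If the frame is rigid, we take $U_0=V_0=\{\varepsilon\}$ and use Lemma 4(1). Otherwise we use Lemmas 4(2) and 5. Failures of (N2) and (N3) are handled by a variant in which odd and even rounds use different classes. Appendix A.3 verifies both constructions.

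**Proposition 1.** *If $D$ is not nested, then reachability for $p\to q$ is undecidable.*

*Decidability result for one channel.* For nested $D$, take the product of the two processes with the sweeper. By the Sweeping Lemma, this is an equivalent counter automaton with nested zero tests.

**Theorem 1 (One channel).** *Reachability for $p\to q$ with discipline $D$ is decidable if and only if $D$ is nested.*

*Remark 1.* For symmetric $\rhd$, condition (N1) implies (N2) and (N3). If $\rhd$ is also reflexive, (N1) says that the graph has no induced path or cycle on four vertices. This is the criterion of [1]. The positive half of Theorem 1 applies to ordinary semi-commutations, by taking a single payload. The negative half uses several payloads per class.

## 4 Decidability of arbitrary topologies

A channel is *tight* if it is ordered or cyclic. The *clusters* of a topology are the connected components of the undirected graph formed by all processes and the tight channels. We write $\mathcal T-c$ for $\mathcal T$ without the channel $c$. Removing $c$ may destroy cycles, and so affect the tightness of other channels. We consider four conditions.

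- **(T1)** Every channel is nested.
- **(T2)** Every cyclic channel is tame.
- **(T3)** The endpoints of every ordered channel $c$ lie in different clusters of $\mathcal T-c$.
- **(T4)** Every cluster contains at most one channel that is not plain.

*From systems to counter automata.* Assume (T1)–(T4). For each cluster, take the product of its processes with one sweeper per tight channel. Cyclic channels get the positive sweeper, and the sweepers of plain channels have no stack. The counter automaton runs these products one after the other, each until it accepts.

For a channel that is not tight, it counts the sends and the receives of each message in two counters. It decrements the two together at the end.

By (T4), at most one sweeper with a stack is active at any time, and the stack counters of all others are zero. A pop at height $\ell$ can therefore test the counters of heights at least $\ell$ of all sweepers. So the zero tests are nested.

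**Proposition 2.** *If $\mathcal T$ satisfies (T1)–(T4), then this counter automaton has a run if and only if the system has one.*

The point to prove is that the interleavings required by the different sweepers are compatible. This uses (T3) and laziness (Appendix B.1).

*From counter automata to systems.* The processes of a cluster can behave as a single automaton.

**Lemma 6.** *Let $Y$ be a cluster and $A$ a finite alphabet. Choose a class $z_c$ for each cyclic channel $c$ of $Y$. There is a finite-state protocol for the processes of $Y$ that proceeds in* steps *and has the following properties.*
1. *In every run, all processes of $Y$ obtain the same word over $A$, one letter per step. This holds whatever other messages are exchanged.*
2. *Every word can be obtained by executing the steps one after the other, with no protocol message in transit between steps. This remains possible if each cyclic channel $c$ holds other messages whose classes are in $\mathrm{In}(z_c)$.*

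We say that $Y$ *executes* a controller when $A$ is the alphabet of the controller, one process checks that the common word is accepted, and after each step every process performs the channel actions that the letter assigns to it.

If (T2) or (T3) fails, a cluster can execute a controller while keeping a FIFO queue in one channel. If (T4) fails, two channels that are not plain can hold the tokens in alternate rounds. Appendix B.2 gives the constructions.

**Proposition 3.** *If $\mathcal T$ violates one of (T1)–(T4), then $\mathrm{Reach}(\mathcal T)$ is undecidable.*

*Decidability and complexity results.* Propositions 2 and 3 give our main theorem.

**Theorem 2 (Decidability).** *$\mathrm{Reach}(\mathcal T)$ is decidable if and only if $\mathcal T$ satisfies (T1)–(T4).*

**Corollary 1 (Complexity).** *Let $\mathcal T$ be a fixed topology satisfying (T1)–(T4). If $\mathcal T$ has a directed cycle or a non-symmetric discipline, then $\mathrm{Reach}(\mathcal T)$ is Ackermann-complete. Otherwise it is in NP.*

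*Remark 2.* FIFO channels and bags are nested, tame and plain. For the topologies of [7], only (T3) remains. If all channels are FIFO, (T3) says that $\mathcal T$ is a polyforest.

## 5 Decidability of timed systems

We take the two models of time from [6], without emptiness tests. In a system of *tick automata*, processes have an extra action $\tau$, which they all perform simultaneously. In a system of *timed automata*, processes have private real-valued clocks. All clocks advance at the same rate, and can be reset and compared with integers. Runs end in final locations with empty channels, and we put no condition on the final clock values.

We consider three conditions. Self-loops and pairs of channels with the same two endpoints count as undirected cycles.

- **(G1)** Every channel is nested and tame.
- **(G2)** No ordered channel lies on an undirected cycle.
- **(G3)** Every weakly-connected component contains at most one channel that is not plain.

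*From timed systems to untimed systems.* Assume (G1)–(G3). We merge processes connected by bag channels into their product. The bags become self-loops and, by (G2), the ordered channels form a polyforest.

For a discipline $D$, let $D^\tau$ add a class $\tau$ that may overtake all classes, including itself, and that no other class may overtake. We replace the discipline $D$ of each ordered channel by $D^\tau$. A process simulates a tick by sending $\tau$ on its outgoing ordered channels and receiving $\tau$ on its incoming ones. The resulting topology satisfies (T1)–(T4). Dense time reduces to ticks by the method of [6].

*From counter automata to timed systems.* With global time, any channel lets its endpoints agree on a word, by carrying exactly one protocol message per time unit. Lemma 6 then holds for weakly-connected components in place of clusters, and every channel can be treated as cyclic. Appendix C gives the details of both directions.

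**Theorem 3 (Decidability with time).** *For systems of tick automata, and for systems of timed automata, reachability over $\mathcal T$ is decidable if and only if $\mathcal T$ satisfies (G1)–(G3).*

*Remark 3.* One FIFO channel with unordered expedited data is decidable without time and undecidable with time. The same holds for a flush channel without backward flushes. A flush channel without forward flushes is decidable in both settings.

## 6 Conclusions and future work

We have located the decidability frontier for reliable channels with class-based overtaking, over all topologies, with and without global time. In every case, either nested zero tests suffice or the problem is undecidable.

Our lower bounds use several payloads per class, so the classification of semi-commutations on a fixed alphabet, without payloads, remains open. They also use the requirement that channels end empty. Control-state reachability is decidable in all our decidable untimed cases, since receivers can drain their channels, but it may be decidable more often. Finally, we have not combined overtaking with emptiness tests or message losses.

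# A Proofs of Section 3

## A.1 Proof of the Sweeping Lemma

*Soundness.* Take an accepting run, and join the two letters of each rendezvous by a line. A counter is zero at the beginning and at the end of each period during which its role is open. So we can pair each increment with a later decrement in the same period, and join the corresponding letters. This gives a letter-preserving bijection between $u$ and $v$.

Suppose that $f$ overtakes $e$. If the send of $e$ is read before the receive of $f$, then the latter is read while $e$ is pending. The positive role of $e$ is then open, so $f\in\mathrm{Out}(e)$. Otherwise the send of $e$ is read while $f$ is promised, so $e\in\mathrm{In}(f)$. In both cases $e\rhd f$.

In the positive sweeper every line is sent before it is received, so the interleaving is legal by Lemma 1.

*The strategy.* Let $D$ be nested, and fix a diagram from $u$ to $v$. We treat both sweepers at once. For the positive one, $D$ is tame and negative roles are never open.

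A *cut* $(i,j)$ consists of the first $i$ sends and the first $j$ receives. Cuts are ordered componentwise. For a set $R$ of roles, a cut is *$R$-clean* if $R$ contains the positive role of every pending line and the negative role of every promised line.

We define a procedure $\mathrm{Sweep}(\lambda,R)$ that moves the sweeper from its current cut $\kappa$ to a cut $\lambda\ge\kappa$. It assumes and maintains the following invariant.

- $R$ is the set of open roles, and $\kappa$ and $\lambda$ are $R$-clean.
- Every letter between $\kappa$ and $\lambda$ is in the scope of every role in $R$.
- The counters hold the numbers of pending and promised lines at $\kappa$, for each message.

The outermost call starts from $(0,0)$, with $\lambda=(|u|,|v|)$ and $R$ the set of permanent roles. While $\kappa\ne\lambda$, the procedure applies the first possible case below.

1. The next receive lies within $\lambda$, and its line has been sent or has its negative role in $R$. Read this receive.
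2. The next send lies within $\lambda$, and its line has been received or has its positive role in $R$. Read this send.
3. The next send and the next receive form one line. Perform a rendezvous.
4. Otherwise, push a role and recurse, as described below.

If cases 1 and 2 do not apply, then both a send and a receive remain within $\lambda$. Indeed, suppose that only sends remain. The line of the next send has either been received or is pending at the $R$-clean cut $\lambda$, so case 2 applies. The argument is symmetric if only receives remain. Cases 1–3 clearly preserve the invariant.

*The zigzag.* In case 4, let $e_0$ be the line of the next send and $f_0$ the line of the next receive. Then $e_0$ has not been received and $f_0$ has not been sent, so $f_0$ overtakes $e_0$.

We build pairs $(e_k,f_k)$ such that $f_k$ overtakes $e_k$, and neither the positive role of $e_k$ nor the negative role of $f_k$ is in $R$. Let $\kappa_k=(s(f_k),r(e_k))$. If $\kappa_k$ is not $R$-clean, then one of the following holds.

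- Some line $e$, whose positive role is not in $R$, has $s(e)\le s(f_k)$ and $r(e)>r(e_k)$. Then $f_k$ overtakes $e$, and we continue with $(e,f_k)$.
- Some line $f$, whose negative role is not in $R$, has $r(f)\le r(e_k)$ and $s(f)>s(f_k)$. Then $f$ overtakes $e_k$, and we continue with $(e_k,f)$.

The cuts $\kappa_k$ increase strictly, so we reach an $R$-clean cut $\kappa'$.

An $R$-clean cut strictly above $\kappa$ contains the send of $e_0$ or the receive of $f_0$. By cleanliness it then contains both ends of both lines, so it lies above $\kappa_0$. By induction it lies above every $\kappa_k$. Hence $\kappa'$ is the least $R$-clean cut strictly above $\kappa$. In particular $\kappa'\le\lambda$.

*Claim 1. Every letter between $\kappa$ and $\kappa'$ has its class in $\mathrm{Out}(e_k)\cup\mathrm{In}(f_k)$ for some $k$.*

Consecutive intervals $[s(e_k),s(f_k)]$ share an endpoint, so together they cover all sends between $\kappa$ and $\kappa'$. Likewise the intervals $[r(f_k),r(e_k)]$ cover all receives. A line with an end strictly inside one of the two intervals of index $k$ either overtakes $e_k$ or is overtaken by $f_k$. Finally, $e_k\in\mathrm{In}(f_k)$ and $f_k\in\mathrm{Out}(e_k)$. This proves the claim.

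*Claim 2. Let $S$ be maximal under inclusion among all the sets $\mathrm{Out}(e_k)$ and $\mathrm{In}(f_k)$. Then $S$ contains all of them.*

By maximality, any of these sets that is comparable with $S$ is contained in $S$. Call $k$ *good* if $S$ contains both $\mathrm{Out}(e_k)$ and $\mathrm{In}(f_k)$. By (N1), an index at which $S$ occurs is good. We show that a neighbour of a good index $k$ is good. Suppose first that $S=\mathrm{Out}(b)$.

- The neighbouring pair is $(e_k,f)$. Then $f\in\mathrm{Out}(e_k)\subseteq S$, so $b\rhd f$. By (N1), $\mathrm{In}(f)$ is comparable with $S$, hence contained in it.
- The neighbouring pair is $(e,f_k)$. Then $f_k\in\mathrm{Out}(e_k)\subseteq S$, so $b\rhd f_k$. Also $e\rhd f_k$. By (N2), $\mathrm{Out}(e)$ is comparable with $S$ or contained in $\mathrm{In}(f_k)$. Either way it is contained in $S$.

The case $S=\mathrm{In}(z)$ is dual and uses (N3). This proves the claim.

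Let $\rho$ be a positive role of some $e_k$, or a negative role of some $f_k$, whose scope is $S$. Then $\rho\notin R$. If $D$ is tame, then $\mathrm{In}(f_k)\subseteq\mathrm{Out}(e_k)$ for all $k$, so we can choose $\rho$ positive.

In case 4 we push $\rho$, call $\mathrm{Sweep}(\kappa',R\cup\{\rho\})$, and pop $\rho$. The two claims give the invariant for this call. The zero test succeeds because $\kappa'$ is $R$-clean. Every iteration advances the cut, and the recursion depth is bounded by the number of roles. So the procedure terminates, and it yields an accepting run.

*Laziness.* In the positive sweeper no line is ever promised. Suppose that a send is read at the cut $(i,j)$ although the line of receive $j+1$ has been sent. Since case 1 did not apply, we have $\lambda=(i',j)$ with $i'>i$. This is not the outermost call, as $j<|v|$.

Hence $\lambda$ is the least $R'$-clean cut strictly above the cut $\kappa$ at which the call was made, where $R'$ is the caller's set of roles. Moreover $\lambda$ contains a receive that $\kappa$ does not. Every line pending at $(i,j)$ is pending at $\lambda$. So $(i,j)$ is $R'$-clean and lies strictly between $\kappa$ and $\lambda$, a contradiction.

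*Plain disciplines.* In case 4 we have $e_0\rhd f_0$. If $D$ is plain, then $\mathrm{Out}(e_0)=K$ or $\mathrm{In}(f_0)=K$. If $D$ is also tame, the former holds. So one of the two roles that were assumed not to be open is permanent. Thus case 4 never occurs. ∎

## A.2 Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Among the first $k$ lines labelled $m'$ in the order of $v$, some line $f$ is sent no earlier than the $k$-th $m'$ of $u$. It overtakes no line labelled $m$. So every $m$ sent before the $k$-th $m'$ of $u$ is received before $f$, and thus before the $k$-th $m'$ of $v$. This proves 1, and 2 is symmetric.

For 3, we use a classical property of these Thue–Morse blocks. Both contain two $m$, two $m'$, and two pairs formed by an $m$ and a later $m'$. The two projections have the same length, so they contain equally many such pairs. This number is the sum over $k$ of the quantities compared in 1. All those inequalities are therefore equalities, and the projections coincide. ∎

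*Proof of Lemma 4.* For 1, encode the counter values $(i,j)$ by $\mathtt1^i\mathtt2^j$. The controller keeps the state of $\mathcal M$. In each round it gets a word of $\mathtt1^*\mathtt2^*$ and, interleaved with this, puts the encoding of the successor values. In the halting state it performs a last round that only gets. A halting run gives a perfect word. Conversely, in an exact word $w'_{k+1}$ and $w_k$ have the same letter counts, so the rounds describe a halting run.

For 2, we use multiplication triples [9]. The tokens are $\mathtt B,\mathtt C,\mathtt S$. For each counter $x$ of $\mathcal M$, the generator has counters $x$ and $\bar x$. It first raises $\mathtt B$ and all $\bar x$ to a common value $\beta$. It then simulates $\mathcal M$, maintaining $x+\bar x=\beta$. A zero test of $x$ is replaced by two loops, each iterated any number of times:

- move one unit from $\bar x$ to $x$, and increment $\mathtt S$;
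- move one unit from $x$ to $\bar x$, and increment $\mathtt S$.

After these loops, $\mathtt C$ is increased by 2. In the halting state, the generator empties all $x$ and $\bar x$.

Each loop iterates at most $\beta$ times. So the output $(\beta,\gamma,\sigma)$ satisfies $\sigma\le\beta\gamma$. Equality forces every loop to iterate $\beta$ times, so that $x=0$ before and after every test. Hence an output with $\sigma\ge\beta\gamma$ exists only if $\mathcal M$ halts. Conversely, if $\mathcal M$ halts, a large enough $\beta$ gives an output with $\sigma=\beta\gamma$.

Write $\mathsf{copy}(t)$ for $\mathsf{get}(t)\,\mathsf{put}(t)$. The controller accepts
$$\Big(\mathsf{get}(\mathtt C)\ \mathsf{copy}(\mathtt C)^*\ \big(\mathsf{copy}(\mathtt B)\ \mathsf{get}(\mathtt S)\ \mathsf{copy}(\mathtt S)^*\big)^*\ \#\Big)^*\ \mathsf{get}(\mathtt B)^*\ \#.$$
It accepts a word that is perfect from $\mathtt C^\gamma(\mathtt B\,\mathtt S^\gamma)^\beta$, which settles the halting case.

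Now take a word with $n$ rounds that is prompt from a word with letter counts $(\beta,\gamma,\sigma)$. Let $\beta_k=|w'_k|_{\mathtt B}$. The equality of totals gives $\gamma=n-1$ and $\sigma=\beta_1+\dots+\beta_{n-1}$. For the token $\mathtt B$, inequality (1) reads
$$\beta+\beta_1+\dots+\beta_k\le\beta_1+\dots+\beta_{k+1}.$$
Thus $\beta_{k+1}\ge\beta$ for $0\le k<n$, and so $\sigma\ge\beta\gamma$. ∎

*Proof of Lemma 5.* We may assume that each transition of $\mathcal G$ changes at most one counter, by one. The fresh messages are $g_0$, $h_0$, a message $g_x$ for each counter $x$, and a message $g'_t$ of class $g$ for each token. We identify tokens with their output counters. One of $g_0,h_0$ cannot overtake the other, so we can give the transitions $\delta$ code words $\langle\delta\rangle$ over $\{g_0,h_0\}$.

Let $I$ be the language obtained from the accepting paths of the control graph of $\mathcal G$ as follows. Replace $\delta$ by $g_x\langle\delta\rangle$ if it increments $x$, and by $\langle\delta\rangle$ otherwise. Define $J$ in the same way for decrements.

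- If $g\rhd h$, let $U_0=I$ and $V_0=J\,\{g_tz_t\mid t\in\Theta\}^*$.
- If $h\rhd g$, let $U_0=J\,\{g_tg'_t\mid t\in\Theta\}^*$ and $V_0=I\,\{g'_tz_t\mid t\in\Theta\}^*$.

For 2, Lemma 3(3) shows that $u_0$ and $v_0$ describe the same path. Apply item 2 of Lemma 3 to $(h_0,g_x)$ in the first case, and item 1 to $(g_x,h_0)$ in the second. In both cases, every prefix of the path has at least as many increments of $x$ as decrements. The total counts show that each output counter $t$ ends with the number of $z_t$ in $v_0$, and that all other counters end at zero.

For 1, take a run whose output is the letter counts of $w$, and let the final factors spell $w$. Match the $k$-th occurrences of each message.

Lines of class $g$ may cross each other. The $k$-th increment of $x$ precedes its $k$-th decrement, if there is one. So a crossing between $g_x$ and $h_0$ has $h_0$ overtaking in the first case, and $g_x$ overtaking in the second. The lines $h_0$ cross no other lines. The lines $z_t$ are never overtaken, and overtake only lines of class $g$. All these crossings are permitted. ∎

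## A.3 Proof of Proposition 1

*Condition (N1) fails.* Consider the system of Sec. 3. Write its received word as $v_0\,(a\,v_1\,d)\cdots(a\,v_n\,d)$.

Given a word that is perfect from $w_0$, let $v_k$ spell $w_k$ for $k\ge1$. Match the $b_t$ of round $k$ and the $z_t$ of round $k+1$ with those of $v_k$, in order. Match the letters $a$ and $d$ in order. Match $u_0$ and the $z_t$ of round 1 with $v_0$ by Lemma 5(1).

Apart from the crossings supplied by that lemma, there are three kinds: a $z_t$ overtakes some $b_{t'}$, an $a$ overtakes some $b_t$, or a $z_t$ overtakes a $d$. All are permitted, so the system has a run.

Conversely, take a run. The controller's word has $n$ rounds. Let $w_0$ be given by Lemma 5(2), or let $w_0=\varepsilon$ if the frame is rigid. Fix $0\le k<n$. Lemma 3(1) at the $k$-th $d$ gives
$$|w_1\cdots w_k|_t\le|v_1\cdots v_k|_{z_t},\tag{3}$$
because each $v_j$ with $j\ge1$ contains as many $b_t$ as $z_t$. For $k=0$ this is trivial. Lemma 3(2) at the $(k+1)$-th $a$ gives
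$$|w_0|_t+|v_1\cdots v_k|_{z_t}\le|w'_1\cdots w'_{k+1}|_t.\tag{4}$$
Together these give (1). The totals agree because the sent and received words have the same letter counts. So the word is prompt. If the frame is rigid, Lemma 3 also gives the reverse inequalities, and the word is exact. In both cases, by Lemma 4, the system has a run exactly when $\mathcal M$ halts.

*Condition (N1) holds and (N2) fails.* Let $b,b',z$ witness the failure. By (N1), both $\mathrm{Out}(b)$ and $\mathrm{Out}(b')$ are comparable with $\mathrm{In}(z)$. They are incomparable with each other and not both contained in $\mathrm{In}(z)$, so both contain it. In particular $b\rhd b$ and $b'\rhd b$. Choose
$$a\in\mathrm{Out}(b)\setminus\mathrm{Out}(b'),\qquad a'\in\mathrm{Out}(b')\setminus\mathrm{Out}(b).$$
Then $a\not\rhd z$ and $a'\not\rhd z$.

Lemma 5 applies with $g=b$. If $a'\rhd b$, take $h=a'$. Otherwise $a'\in\mathrm{Out}(b')\setminus\mathrm{In}(b)$, so (N1) for $b'\rhd b$ gives $\mathrm{In}(b)\subseteq\mathrm{Out}(b')$. Then $a\not\rhd b$, and we take $h=a$.

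The sender emits a word of $U_0$ and runs the controller of Lemma 4(2). It always translates $\mathsf{get}(t)$ to $z_t$. It translates $\mathsf{put}(t)$ and $\#$ to $b_t$ and $a$ in odd rounds, and to $b'_t$ and $a'$ in even rounds. The receiver accepts the words $v_0\,a\,v_1\,a'\,v_2\,a\,v_3\cdots v_n$, where $v_0\in V_0$, and $v_k$ is in $L_{b,z}$ for odd $k$ and in $L_{b',z}$ for even $k\ge2$.

For a perfect word, use the same matching as before. Outside the diagram of Lemma 5, the only overtaken lines are the puts. Those of round $k$ are overtaken only by lines $z_t$ and by the $k$-th delimiter, which is permitted.

Conversely, take a run. For $1\le j<n$, the $(j+1)$-th delimiter cannot overtake the puts of rounds with the parity of $j$, since $b\not\rhd a'$ and $b'\not\rhd a$. Apply Lemma 3(1) to this delimiter for $j=k$ and $j=k-1$, ignoring values $j<1$. Adding the results gives (3). Since $z$ overtakes neither delimiter, (4) holds as before. The word is prompt, and Lemma 4(2) applies.

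*Condition (N3) fails.* Then the converse discipline violates (N2). Exchanging the languages of the sender and the receiver reduces its reachability problem to that of $D$. ∎

# B Proofs of Section 4

## B.1 From systems to counter automata

**Lemma 7.** *Let $\mathcal T$ satisfy (T3). Let $\Gamma$ be a simple undirected cycle of tight channels, traversed so that all its bag channels point forward. Then all its channels point forward.*

*Proof.* Take a counterexample $(\mathcal T,\Gamma)$ with the fewest backward channels. Every channel of $\Gamma$ is cyclic. Indeed, a non-cyclic one would be ordered, and its removal would leave the rest of $\Gamma$ tight, contradicting (T3).

Let $c:p\to q$ be a backward channel. It is ordered. Since $c$ is cyclic, $\mathcal T-c$ has a directed path from $q$ to $p$. By (T3), it has none from $p$ to $q$. So the rest of $\Gamma$ contains another backward channel.

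Let $\mathcal T/c$ be obtained by deleting $c$ and identifying $p$ with $q$. We show that it satisfies (T3). Let $c'\ne c$ be ordered. A simple directed cycle of $(\mathcal T/c)-c'$ comes from a directed cycle, a path from $q$ to $p$, or a path from $p$ to $q$ in $\mathcal T-c-c'$. The third case is impossible, and in the second case $c$ closes the path into a cycle.

So every tight channel of $(\mathcal T/c)-c'$ is tight in $\mathcal T-c'$, and so is $c$. A path of tight channels between the endpoints of $c'$ in $(\mathcal T/c)-c'$ would therefore lift to one in $\mathcal T-c'$, which (T3) excludes.

The image of $\Gamma$ in $\mathcal T/c$ is then a counterexample with fewer backward channels, a contradiction. ∎

*Proof of Proposition 2.* Consider a run of the counter automaton. By Lemma 2(1), it is legal on every cyclic channel, and $u\Rightarrow v$ holds on every tight channel. The remaining channels are non-cyclic bags, for which equal letter counts give $u\Rightarrow v$. Every SCC lies within one cluster, so Lemma 1(2) yields a run of the system.

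Conversely, take a run $\pi$ of the system, with the diagrams that it induces. For each ordered channel, choose an interleaving by Lemma 2, using item 3 if the channel is cyclic and item 2 otherwise. Define a directed graph $H$ on the events of $\pi$, with the following edges:

- from each event to all later events of the same process;
- from each event of an ordered channel to all later events in the chosen interleaving;
- from the send to the receive of each line of a cyclic bag channel.

The positive sweeper of a bag accepts every legal sequence. So if $H$ is acyclic, a linearization of $H$, restricted to each cluster in turn, gives a run of the counter automaton.

Suppose that $H$ has a cycle, and take a shortest one. All edges within a process agree with its local order, and any two events of a process are joined by an edge. Since the cycle has no chord, it contains at most two events of each process, and these are consecutive. Its edges between different processes therefore trace a closed walk of tight channels that visits each process at most once.

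This walk does not go back and forth along one channel. That channel would be ordered, and the whole cycle would lie in its chosen interleaving. So the walk is a simple undirected cycle whose bag channels point forward. By Lemma 7 it is a directed cycle. Thus its channels are cyclic, and each of its edges leads from a send to a receive.

Each such edge agrees with the order of $\pi$. This is clear for a bag. For an ordered channel, let a send $s$ precede a receive $r$ in the lazy interleaving. Let $r'$ be the next receive when $s$ is read, and let $s'$ be the send of its line. By laziness, $s\le s'<r'\le r$ holds in $\pi$.

So all edges of the cycle agree with the order of $\pi$, a contradiction. ∎

## B.2 From counter automata to systems

*Proof of Lemma 6.* The cluster $Y$ is a union of SCCs. In each SCC fix a leader, and a closed directed walk that starts at the leader and visits all its processes. Also fix ordered channels that form a spanning tree on the SCCs of $Y$.

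In one step, each leader guesses a letter $\sigma\in A$, sends it along the walk, and waits for its return. On a channel $c$ the letter travels as a message of class $z_c$. Then the sender of each tree channel sends $\langle\sigma\rangle$ for its own letter $\sigma$, and the receiver receives the code word of its own letter. Processes may stop only between steps.

At most one protocol message travels inside an SCC at any time, so all its processes obtain the same word. By Lemma 3(3), adjacent SCCs obtain the same word. This proves 1.

For 2, let all leaders guess the same letter, and let every protocol message be received immediately. A message of class $z_c$ can overtake the other contents of $c$. ∎

*Proof of Proposition 3.* Processes that we do not mention stay idle.

*Condition (T3) fails.* Let $c:p\to q$ be ordered, with $p$ and $q$ in one cluster $Y$ of $\mathcal T-c$. This cluster executes the controller of Lemma 4(1), with the following actions on $c$.

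- For $\mathsf{put}(t)$, process $p$ sends $\langle t\rangle$.
- For $\mathsf{get}(t)$, process $q$ receives $\langle t\rangle$.
- For $\#$, process $q$ receives $\langle\#\rangle$ and $p$ sends $\langle\#\rangle$.

In addition, $p$ sends $\langle\#\rangle$ at the beginning and $q$ receives $\langle\#\rangle$ at the end. A word that is perfect from $\varepsilon$ gives a run in which the code words are delivered in FIFO order. Conversely, in any run Lemma 3(3) gives
$$\#\,w_1\,\#\cdots\#\,w_n\,\#\;=\;w'_1\,\#\cdots\#\,w'_n\,\#\,\#,$$
so the controller's word is perfect from $\varepsilon$. Thus the system has a run exactly when $\mathcal M$ halts.

*Condition (T2) fails.* Let $c$ be cyclic, with $b\rhd z$ and $b'\in\mathrm{In}(z)\setminus\mathrm{Out}(b)$. Repeat the previous construction in the cluster of $\mathcal T$ that contains $c$. Take $z_c=z$, and build the code words from a message of class $b$ and one of class $b'$. Both classes are in $\mathrm{In}(z)$, so Lemma 6(2) applies.

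*Condition (T1) fails and (T3) holds.* A channel that is not nested is ordered, so its endpoints are distinct. Proposition 1 applies.

*Only (T4) fails.* Let $c_0$ and $c_1$ be two channels of one cluster that are not plain. Delete those among them that are not cyclic. This does not affect the tightness of other channels. By (T3), each deleted channel is a bridge of the graph of tight channels.

So one cluster $Y$ of the remaining topology touches both $c_0$ and $c_1$. A cyclic $c_i$ lies inside $Y$. A non-cyclic $c_i$ has a *near* endpoint in $Y$ and a *far* endpoint outside $Y$. If there are two far endpoints, they are distinct.

We turn each $c_i$ into a *store*, with operations put, get and flush. Its initial word is empty unless stated otherwise. A store has two properties.

- **(S1)** It supports getting its initial word and flushing. It supports any number of blocks that put a word, get the same word, and flush.
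- **(S2)** In every run, at each flush and for each token $t$, at least as many $t$ have been got as have been put, counting the initial word as put. At the end the totals are equal.

The store is *exact* if equality always holds in (S2).

Suppose that $c_i:p\to q$ is cyclic, and hence tame. Take a frame $(b,z,a,d)$. Tameness gives $b\in\mathrm{In}(z)\subseteq\mathrm{Out}(b)$, and then $\mathrm{In}(b)\subseteq\mathrm{Out}(b)$. Hence $d\not\rhd b$, as well as $b\not\rhd d$.

For $\mathsf{put}(t)$, process $p$ sends $b_t$. For $\mathsf{get}(t)$, process $q$ receives $b_t$. For a flush, $p$ sends $d$ and $q$ receives $d$. The protocol uses class $z$ on $c_i$. Property (S1) follows from Lemma 6(2), and the store is exact by Lemma 3.

Suppose that $c_i$ is not cyclic. Its far endpoint uses no other channel, so it can run entirely before or after $Y$. Only the relation $\Rightarrow$ matters. Passing to the converse discipline if necessary, we describe the near endpoint as the sender.

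Take a normalized frame. The near endpoint uses translation (2), with a flush in place of $\#$. The far endpoint accepts $(L_{b,z}\,a\,d)^*$. For (S1), the only crossings needed have a $z_t$ overtaking some $b_{t'}$. Property (S2) follows from Lemma 3 at the $d$ and the $a$ of each flush, as in (3) and (4). If the frame is rigid, the store is exact.

If the frame is not rigid, we can give the store an initial word in $W(\mathcal G)$ by Lemma 5. The near endpoint begins with a word of $U_0$, and the far endpoint accepts $V_0\,a\,d\,(L_{b,z}\,a\,d)^*$. Properties (S1) and (S2) then follow in the same way, using items 1 and 2 of that lemma.

Now let $Y$ execute a controller. In round $k$ it gets from store $(k-1)\bmod2$ and puts into store $k\bmod2$. At $\#$ it flushes store $(k-1)\bmod2$. By (S1), every perfect word gives a run. Conversely, adding (S2) for the flushes that end rounds $k$ and $k+1$ gives (1), with only the latter needed when $k=0$. So every run gives a prompt word, which is exact if both stores are exact.

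If both stores are exact, we use Lemma 4(1). Otherwise one of them has a non-rigid frame. We number it 0, give it an initial word in $W(\mathcal G)$, and use Lemma 4(2). ∎

## B.3 Complexity

*Proof of Corollary 1.* For fixed $\mathcal T$, the counter automaton of Proposition 2 has polynomial size. The Ackermannian upper bound follows from [12]. For the lower bounds, we simulate counter automata without zero tests.

Suppose that some discipline has $b\rhd z$ and $z\not\rhd b$. By (N1), $b\rhd b$ or $z\rhd z$. Call a class with such a loop $g$, and call the other one $h$. Apply Lemma 5, with $g$ also playing the part of $z$, to a generator with no output counters. Then $u_0\Rightarrow v_0$ holds for some $u_0\in U_0$ and $v_0\in V_0$ exactly when the generator has a run. The endpoints of the channel are distinct by (T3), so this is an instance of $\mathrm{Reach}(\mathcal T)$.

Suppose that $\mathcal T$ has a directed cycle. By (T3), the cycle contains a bag channel. Its cluster agrees on a path of the counter automaton by Lemma 6, with an idle step after each transition. An increment sends the name of the counter into the bag, and a decrement receives it. The tour of the idle step visits the whole SCC, so these actions occur in the order of the path. The simulation is therefore faithful.

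Finally, suppose that $\mathcal T$ has no directed cycle and all disciplines are symmetric. Then $b^+$ and $b^-$ have the same scope, and the proof in A.1 is unaffected if they are pushed and popped together.

Replace the two counters of each message by their difference, a counter over $\mathbb Z$. A run with these counters gives back a run of the sweeper, by taking positive and negative parts. A channel that is not tight also needs only one integer counter per message. The length of the chain of zero tests depends only on $\mathcal T$, so the problem is in NP by [14]. ∎

# C Proof of Theorem 3

*Decidability for tick automata.* Assume (G1)–(G3), and apply the construction of Sec. 5. To make different weakly-connected components perform equally many ticks, add a bag channel from one fixed process to one process of each other component. These channels carry one message per tick.

Let $D$ be nested and tame. In $D^\tau$, the set $\mathrm{In}(\tau)$ contains all classes, the other sets In are unchanged, and every set Out gains $\tau$. So (N1)–(N3) hold whenever $z$ or $z'$ is $\tau$.

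In the remaining cases, (N1) and (N3) follow from tameness. For (N2), the sets $\mathrm{Out}(b)$ and $\mathrm{Out}(b')$ of $D$ are comparable or both contained in $\mathrm{In}(z)$. In the latter case they are equal, by tameness. So $D^\tau$ is nested. If $D$ is also plain, then $b\rhd z$ implies $\mathrm{Out}(b)=K$, so $D^\tau$ is plain.

In the new topology, the only cyclic channels are bag self-loops. Every ordered channel is a bridge, and the clusters are the original components. So (T1)–(T4) hold.

A run of the tick system gives a run of the new system. At each tick, all processes first send and then receive their tick messages.

Conversely, take a run of the new system. All processes simulate the same number of ticks. No ordinary message overtakes a $\tau$, so a message sent after $k$ ticks is received after at least $k$ ticks. For $k=0,1,\dots$, let the processes perform their actions between ticks $k$ and $k+1$ in topological order, and then tick together. Every line is sent before it is received, so this is a run by Lemma 1(1). Theorem 2 now gives decidability.

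*Decidability for timed automata.* Merge processes as before. A product of timed automata is a timed automaton. Let the *slot* of a date $t$ be $2t$ if $t$ is an integer, and $2\lfloor t\rfloor+1$ otherwise.

As in [6, Sec. 4], the region construction with one extra clock turns each process into a tick automaton. This automaton accepts a word exactly when the process has an accepting timed run with the same sequence of non-tick actions, each in the slot given by the number of preceding ticks. A run of the timed system clearly gives a run of the tick system.

For the converse we use the Rescheduling Lemma of [6]. It states that, for any open interval $I\subseteq(0,1)$, a run of a timed automaton can be retimed so that integer dates are unchanged and dates in $(k,k+1)$ move into $k+I$.

Apart from self-loops, the merged topology is acyclic. So we can choose intervals $I_p$ such that $I_p$ lies entirely before $I_q$ for every channel $p\to q$ with $p\ne q$. Given a run of the tick system, take a corresponding timed run of each process $p$ and retime it with $I_p$. At integer dates, schedule the processes in topological order. Every line is sent before it is received, so we obtain a run of the timed system.

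*Undecidability.* Untimed systems are special cases of both timed models, so by Theorem 2 every channel must be nested.

For the other conditions, we replace the protocol of Lemma 6. Fix a spanning tree of a weakly-connected component. In step $k$, every process guesses a letter, sends it on its outgoing tree channels, and receives the same letter on its incoming ones. It then performs the actions assigned to the letter. Tick automata end each step with a tick. Timed automata perform step $k$ exactly at date $k$.

By induction, the only protocol message available on a tree channel in step $k$ is the one sent in that step. So all processes obtain the same word. The class of the protocol messages can be chosen freely on each channel. Thus both properties of Lemma 6 hold for weakly-connected components, with every channel treated as cyclic. The constructions of B.2 now apply.

- If an ordered channel $c$ lies on an undirected cycle, use the construction for (T3) in the component of $\mathcal T-c$ that contains its endpoints.
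- If a channel is not tame, use the construction for (T2).
- If all channels are tame and one component contains two channels that are not plain, use the construction for (T4), with the two exact stores described for cyclic channels.

In each case reachability is undecidable. ∎
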